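# Approximating Causal Models with Few Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal model with $n$ variables can have on the order of $n^2$ edges, yet the models used in practice are usually sparse. Beckers, Eberhardt, and Halpern (2019) compare two causal models by the worst-case distance between their predictions, over all contexts and all joint interventions. We ask how many edges an approximation in this sense needs. We show that every linear model with bounded ranges can be approximated to within $\alpha$ in weighted Euclidean distance using $n(\log n)^{O(1)}/\alpha^2$ of its edges, whatever its depth. The same holds for a class of nonlinear models that includes ReLU networks with normalized weights. The bound is optimal up to logarithmic factors for linear approximations, and one such factor is unavoidable if the edges must come from the original graph. The proof rests on an inequality for Markov chains with few states.

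## 1 INTRODUCTION

There are two familiar ways to simplify a scientific model. We can describe the system with fewer variables, or we can keep the variables and ignore most of the dependencies among them. Either simplification is useful only if the simpler model still predicts, at least roughly, what happens when we intervene.

Beckers, Eberhardt, and Halpern (2019) (BEH from now on) studied the first kind of simplification, building on Rubenstein et al. (2017) and Beckers and Halpern (2019). Along the way they defined a distance $d_{max}$ between models with the same variables. Unlike distances that count differences between causal graphs, $d_{max}$ measures how far apart predictions are, and it does so for interventions on arbitrary sets of variables. This suggests a question about the second kind of simplification: *how many edges does a model need in order to be close to a given model in $d_{max}$?*

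As a working example, consider temperature anomalies on a grid of ocean locations over many months. Suppose that each anomaly is a damped weighted average of earlier ones, plus external forcing. An experimenter running this model may prescribe the temperature at any collection of places and times. We would like a single sparse model whose root-mean-square error is small in every such experiment.

Dropping the weak edges will not do, since every edge may be weak. Sampling a few parents for each variable runs into two other difficulties. Errors may accumulate over the months. Moreover, the experimenter may look at our sparse model before choosing what to prescribe, and can block precisely the paths that we were relying on.

Our main contribution is to show that a nearly linear number of edges nevertheless suffices. We know of no earlier subquadratic bound that holds at arbitrary depth under all joint interventions. We also give nearly matching lower bounds, and show that the result fails for general equations and for the maximum metric. Longer proofs are in the appendix.

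## 2 PRELIMINARIES

We use recursive causal models as in BEH, except that the endogenous variables $X_1,\dots,X_n$ range over $[-1,1]$ rather than over finite sets. A *context* $\vec u$ is a setting of the exogenous variables. An *intervention* $\vec X\gets\vec x$ replaces the equations for the variables in $\vec X$ by constants, and $M(\vec u,\vec X\gets\vec x)$ is the resulting state. All interventions are allowed.

We compare states by the weighted Euclidean distance that BEH use as their example. Given weights $w_i\ge0$ that sum to 1, let
$$d_w(\vec v,\vec v\,')=\Big(\sum_i w_i(v_i-v_i')^2\Big)^{1/2}.$$
Uniform weights give the root-mean-square error. Putting all the weight on one variable gives the error in a single outcome.

**Definition 2.1:** If $M$ and $M'$ differ only in their equations, let
$$d_{max}(M,M')=\sup_{\vec u,\ \vec X\gets\vec x} d_w\big(M(\vec u,\vec X\gets\vec x),\,M'(\vec u,\vec X\gets\vec x)\big).$$
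$M'$ is a *$d_{max}$-$\alpha$ approximation* of $M$ if $d_{max}(M,M')\le\alpha$. ∎

**Definition 2.2:** A model is *normalized* if, in some ordering of the variables, its equations are
$$X_i=\sigma_i\Big(\sum_{j<i}a_{ij}X_j+b_i(\vec u)\Big),\qquad \sum_j|a_{ij}|+|b_i(\vec u)|\le1,$$
where each $\sigma_i$ is nondecreasing and 1-Lipschitz, with $\sigma_i(0)=0$. It has an *edge* $X_j\to X_i$ if $a_{ij}\ne0$. It is *linear* if each $\sigma_i$ is the identity. ∎

For a linear equation the inequality is not an extra assumption: it says exactly that $X_i$ stays in $[-1,1]$ however the other variables are set. The ocean model is linear. Other choices of $\sigma_i$ include $\tanh$ and the ReLU function $\max(0,\cdot)$.

**Definition 2.3:** A *thinning* of a normalized model keeps each $\sigma_i$ and $b_i$ and uses new coefficients $a'_{ij}$. Each $a'_{ij}$ is zero or has the sign of a nonzero $a_{ij}$, and $\sum_j|a'_{ij}|\le\sum_j|a_{ij}|$ for all $i$. ∎

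Throughout, $\log$ is to base 2.

## 3 SPARSE APPROXIMATION

**Theorem 3.1:** *There is a constant $C$ such that, for all $n\ge2$, all weights $w$, and all $\alpha\in(0,1)$, every normalized model $M$ with $n$ variables has a thinning $M'$ with at most $Cn(\log n)^C/\alpha^2$ edges and $d_{max}(M,M')\le\alpha$. The new coefficients depend only on $(a_{ij})$, $w$, and $\alpha$.*

In the ocean example, an average variable thus needs only polylogarithmically many parents for a fixed accuracy, however long the simulation runs. Because the coefficients do not depend on the $\sigma_i$, we can also let the context enter the equations arbitrarily.

**Corollary 3.2:** *Suppose that $M$ has equations $X_i=F_i(\sum_{j<i}a_{ij}X_j,\vec u)$, where $\sum_j|a_{ij}|\le1$ and each $F_i(\cdot,\vec u):\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz. Then $M$ has a $d_{max}$-$\alpha$ approximation that uses at most $4Cn(\log n)^C/\alpha^2$ of its edges and is exact when there is no intervention.*

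**Proof:** Fix $\vec u$, and let $\vec x^{\,0}$ be the state without intervention. The variables $(X_i-x_i^0)/2$ satisfy a normalized model with coefficients $a_{ij}$ and $b_i=0$. Apply Theorem 3.1 with $\alpha/2$ and change variables back. The same coefficients serve for every context. ∎

The theorem also applies to abstraction. Recall that BEH's distance $d_\tau(M,M_H)$ compares $\tau(M(\vec u,\vec X\gets\vec x))$ with the prediction of a high-level model $M_H$. It takes the worst case over contexts and allowed interventions, for the best translation of contexts. The triangle inequality gives the following.

**Corollary 3.3:** *Let $M'$ be as in Theorem 3.1. If $\tau$ is $k$-Lipschitz with respect to $d_w$, then $|d_\tau(M,M_H)-d_\tau(M',M_H)|\le k\alpha$ for every $M_H$ that is $\tau$-consistent with $M$.*

For instance, if $\tau$ averages temperatures over regions of equal size and both levels use root-mean-square error, then $k=1$. One sparse model can stand in for the ocean model in evaluating all such abstractions.

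We now compare Theorem 3.1 with earlier work. Removing arcs from Bayesian networks has a long history (e.g., Kjærulff 1994), but there the guarantees depend on the removed dependencies being weak. Barron and Klusowski (2018) sparsify ReLU networks by sampling paths. Their error is averaged over inputs and grows with the depth. Mussay et al. (2020) prune neurons with guarantees for all inputs. Neither considers interventions on internal units.

Closest to our result is spectral sparsification, for undirected graphs (Spielman and Teng 2011; Batson et al. 2012) and directed ones (Cohen et al. 2017; Chu et al. 2018). In particular, the singular-value approximations of Ahmadinejad et al. (2023) survive arbitrarily long products of doubly stochastic matrices. These guarantees bound the error by quadratic energies of the vectors involved. An intervention can inject new variation into every layer, making the energy of the state as large as the depth, so they do not directly give Theorem 3.1.

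We do borrow from this work. Duplicating variables to remove signs, and reading the weights as a Markov chain, appear in Barron and Klusowski. Alternating signs on short cycles inside expanders are used by Chu et al. and Ahmadinejad et al. Passing from discrepancy of sets to bilinear forms by level sets is in the spirit of Bilu and Linial (2006). The new ingredient is Theorem 5.2, together with the way it is used to control the error.

## 4 LIMITS ON SPARSITY

In this section the weights are uniform and there is a single context. We first show that the dependence on $n$ and $\alpha$ is essentially right. The argument is a counting argument of the kind used for cut sketches (Carlson et al. 2019).

**Proposition 4.1:** *If $n^{-1/2}\le\alpha\le1/10$, there is a linear model with $n$ variables all of whose linear $d_{max}$-$\alpha$ approximations have $\Omega(n/(\alpha^2\log n))$ edges, even if they may use new edges and another causal order.*

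Undirected graphs have spectral sparsifiers with $O(n/\alpha^2)$ edges (Batson et al. 2012). The analogous statement for causal models is false.

**Proposition 4.2:** *For infinitely many $n$, there is a linear model with $n$ variables such that every $d_{max}$-$\frac19$ approximation whose graph is a subgraph of the original has $\Omega(n\log n)$ edges, whatever the form of its equations.*

Some restriction on the equations is needed in Theorem 3.1, and so is some averaging in the metric.

**Example 4.3:** Take $n/2$ causes and $n/2$ effects, and let $M'$ be any model with at most $n^2/8$ edges.

First let each effect be the product of all the causes. Some cause has at most $n/4$ children in $M'$. Intervene on these children and on all the causes, setting the other causes to 1. Flipping the chosen cause from 1 to $-1$ changes at least $n/4$ effects by 2 in the true model and leaves them unchanged in $M'$. So $d_{max}\ge1/2$.

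Now let each effect be the mean of the causes, and replace $d_w$ by the maximum error over the variables. Some effect has at most $n/4$ parents in $M'$. Set these parents to 0, and set all other variables except that effect to 1, or all to $-1$. $M'$ makes the same prediction in both cases, so it errs by at least $1/2$ in one of them. ∎

## 5 WHY DEPTH DOES NOT MATTER

Choose a variable according to $w$, and move repeatedly from $X_i$ to a parent $X_j$ with probability $|a_{ij}|$. Read backwards, this walk is a Markov chain running from causes to effects. Given an intervention, let $g(v)$ be the probability that the chain started at $v$ avoids the intervened variables. Resampling the edges out of a variable is harmless if $g$ varies little among its children. It is dangerous if a few children carry nearly all the surviving influence. We need to show that no intervention can make this happen often.

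**Definition 5.1:** An *acyclic chain* is a finite Markov chain $s_0,s_1,\dots$ whose transition graph has no cycles; it stops at a terminal state. Let $\rho(s,v)$ be its transition probabilities, $\pi(s)$ the probability of visiting $s$, and $f(s,v)=\pi(s)\rho(s,v)$. For a function $g$ on states, let $\bar g(s)=\sum_v\rho(s,v)g(v)$, with $\bar g=g$ at terminal states. Fix $N\ge16$ larger than the number of states. We say that $g$ is *admissible* if $1/N\le g\le\bar g\le1$. ∎

**Theorem 5.2:** *Every acyclic chain has positive weights $r(s,v)$, with $\sum_v\rho(s,v)r(s,v)\le1$ for all $s$, such that every admissible $g$ satisfies*
$$\sum_{s,v}f(s,v)\,\frac{(g(v)-\bar g(s))^2}{r(s,v)\,\bar g(s)}=O(\log^3N).$$

The corresponding bound for relative entropy is a telescoping sum (Lemma A.1). Theorem 5.2 upgrades it to a $\chi^2$ bound, which is far more sensitive to large upward jumps of $g$. The weights are needed. Consider a path of about $N$ states on which $g=1/N$, each leading with probability $1/N$ to a state where $g=1$. With $r\equiv1$, the sum is of order $N$.

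The idea of the proof is that a chain with $N$ states has only $\log N$ bits of memory. Since $g\le\bar g$, an upward jump of $g$ cannot on average be undone, so later states must retain information about it. If different functions $g$ jump along different transitions, then only $O(\log N)$ jumps can be remembered at once.

Given Theorem 5.2, half of the edges are safe to perturb, for all interventions simultaneously. We shift weight among these edges and repeat until most edges are light enough to delete.

## 6 DISCUSSION AND CONCLUSIONS

Although $d_{max}$ is a worst case over all joint interventions, it does not force a model to be dense. For normalized models, sparsity can always be had at a small cost in accuracy, and for linear models we have determined that cost up to logarithmic factors. Conversely, accurate predictions under every intervention do not show that a sparse causal graph contains more than a vanishing fraction of the true edges.

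Our result is an existence theorem. The weights in Theorem 5.2 come from a minimax argument, and we do not know how to find them in polynomial time. We have also made no attempt to optimize the power of $\log n$.

## Appendix: Proofs

**Lemma A.1:** *If $g$ is admissible and $s_{\rm last}$ is the state at which the chain stops, then*
$$\sum_{s,v}f(s,v)\big(\sqrt{g(v)}-\sqrt{\bar g(s)}\big)^2\le \mathbb E[g(s_{\rm last})]\,\ln N .$$

**Proof:** The function $\varphi(x)=x\ln(Nx)$ is nonnegative and increasing on $[1/N,1]$, and
$$(\sqrt y-\sqrt x)^2\le y\ln(y/x)-y+x=\varphi(y)-\varphi(x)-\varphi'(x)(y-x).$$
Take $x=\bar g(s)$ and $y=g(v)$. The linear term vanishes on averaging over $v$. Since $\varphi(\bar g(s))\ge\varphi(g(s))$, the sum is at most $\mathbb E\sum_t[\varphi(g(s_{t+1}))-\varphi(g(s_t))]\le\mathbb E\,\varphi(g(s_{\rm last}))$. ∎

**Theorem 5.2:** *There are positive weights $r$ with $\sum_v\rho(s,v)r(s,v)\le1$ such that, for every admissible $g$,*
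$$J(r,g):=\sum_{s,v}f(s,v)\frac{(g(v)-\bar g(s))^2}{r(s,v)\bar g(s)}=O(\log^3N).$$

**Proof:** *Step 1: duality.* Restrict to the compact convex set of weights with $r\ge1/2$, on which $J(\cdot,g)$ is continuous and convex. By the minimax theorem and compactness, it suffices to fix a finitely supported distribution $\nu$ on admissible functions and find $r$ with $\mathbb E_\nu J(r,g)=O(\log^3N)$.

Call $(s,v)$ *steep* for $g$ if $g(v)\ge4\bar g(s)$. Lemma A.1 gives
$$\sum_{\rm steep}f(s,v)g(v)\le4\ln N,\qquad \sum_{\rm not\ steep}f(s,v)\frac{(g(v)-\bar g(s))^2}{\bar g(s)}\le9\ln N.\tag{1}$$
Add a final state $o$, to which all terminal states lead, and put $g(o)=1$. This creates no steep transitions. Define
$$q(s,v)=\mathbb E_\nu\Big[\mathbf 1_{\rm steep}\frac{g(v)^2}{\bar g(s)}\Big],\qquad c(s)=\Big(\sum_v\rho(s,v)\sqrt{q(s,v)}\Big)^2\le N .$$
Let $p(s,v)=\sqrt{q(s,v)/c(s)}$, or 1 if $c(s)=0$, and let $\chi(s,v)=c(s)p(s,v)$. Then $\sum_v\rho(s,v)p(s,v)=1$ for $s\ne o$, and $\chi=q/p$ wherever $q>0$. Put
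$$V=\sum_s\pi(s)c(s)=\sum_{s,v}f(s,v)\chi(s,v)\le N^2.$$
For $r=(1+p)/2$, (1) gives $\mathbb E_\nu J(r,g)\le2V+18\ln N$. It remains to bound $V$. Set
$$\ell=\lceil8\log N\rceil,\qquad L=4\ell,\qquad\beta=1/(8L\ln N).$$

*Step 2: marks and tokens.* Let $\phi_g(s,v)=g(v)/(p(s,v)\bar g(s))$ if $(s,v)$ is steep for $g$, and 0 otherwise. Let
$$\psi_g(s)=\sum_v\rho(s,v)p(s,v)\phi_g(s,v)=\sum_{v\ \rm steep}\rho(s,v)\frac{g(v)}{\bar g(s)}\le1.$$
For a state $z$, put $U(s,v;z)=\mathbb E_\nu[\phi_g(s,v)g(z)]$ and $Y(s;z)=\mathbb E_\nu[\psi_g(s)g(z)]$. Say that $(s,v)$ is *$z$-marked* if $U(s,v;z)>Y(s;z)/\beta$. Since $Y(s;z)$ is the mean of $U(s,\cdot\,;z)$ under the distribution $\rho(s,\cdot)p(s,\cdot)$, Markov's inequality gives
$$\sum_{v:\ (s,v)\ z\text{-marked}}\rho(s,v)\chi(s,v)\le\beta c(s).\tag{2}$$

Now run the chain, and let $\mathcal F_T$ be its history up to time $T$. Each transition $e_t=(s_t,s_{t+1})$ with $\chi(e_t)\ge1/N$ issues a *token* $t$. Its value at time $T>t$ is
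$$W_t(T)=\mathbb E_\nu\Big[\phi_g(e_t)\,g(s_T)\prod_{j=t+1}^{T-1}\frac{g(s_j)}{\bar g(s_j)}\Big].$$
This is a nonnegative martingale in $T$, with $W_t(t+1)=\chi(e_t)$ and $W_t(T)\le U(e_t;s_T)$. The token *retires* at the first time $T=R_t>t$ at which one of the following holds:

- (i) $L\,W_t(T)\le\sum_{j=t+1}^Tc(s_j)$;
- (ii) $W_t(T)\le Y(s_t;s_T)/\beta$;
- (iii) $s_T=o$.

It is *live* at the times $T$ with $t<T<R_t$. By (ii), if $t$ is live at $T$, then $e_t$ is $s_T$-marked.

*Step 3: few tokens are live at once.* Let $\Lambda_t$ be the sum of $c(s_T)$ over the times at which $t$ is live. Then $\Lambda_t\le N^2$ and, by (i), $\Lambda_t\le L\max_TW_t(T)$. Doob's maximal inequality gives $\Pr(\Lambda_t>x\mid\mathcal F_{t+1})\le L\chi(e_t)/x$. Integrating, and using $\chi(e_t)\ge1/N$,
$$\mathbb E[\Lambda_t\mid\mathcal F_{t+1}]\le4L\chi(e_t)\ln N.\tag{3}$$

Fix $z$. A *$z$-sequence* is a sequence of tokens $t_1<\dots<t_k$, all issued by $z$-marked transitions, such that each $t_i$ with $i<k$ is live at time $t_{i+1}$. Let $m_k$ be the expected sum of $\chi(e_{t_k})$ over all $z$-sequences of length $k$.

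Whether $(t_1,\dots,t_k)$ is a $z$-sequence is determined by $\mathcal F_{t_k+1}$. Whether $t_k$ is live at $T$ is determined by $\mathcal F_T$. So applying (2) to the transition that extends a sequence, and then (3), gives
$$m_{k+1}\le\beta\,\mathbb E\sum_{(t_1,\dots,t_k)}\Lambda_{t_k}\le4\beta L(\ln N)\,m_k=m_k/2.$$
By (2), $m_1\le\beta V$, so $m_\ell\le2^{-\ell}N^2$. Each sequence contributes at least $1/N$, and there are at most $N$ choices of $z$. Hence, except with probability $2^{-\ell}N^4\le N^{-4}$, there is no $z$-sequence of length $\ell$ for any $z$.

The tokens live at time $T$ form an $s_T$-sequence. So outside the exceptional event, fewer than $\ell$ tokens are ever live together. Let $n_j$ count the tokens with $t<j\le R_t$. All but at most one of them are live at $j-1$, so $n_j\le\ell$ outside that event, and $n_j\le N$ always. Thus, for every function $\zeta$ on states with $0\le\zeta\le N$,
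$$\mathbb E\sum_jn_j\zeta(s_j)\le\ell\sum_s\pi(s)\zeta(s)+1.\tag{4}$$

*Step 4: accounting.* Transitions that issue no token contribute at most 1 to $V$. By optional stopping, $V\le1+\mathbb E\sum_tW_t(R_t)$. We split this sum according to the reason for retirement.

Tokens that satisfy (i) contribute at most $L^{-1}\mathbb E\sum_jn_jc(s_j)\le V/4+1$, by (4).

A token that satisfies (iii) but not (ii) was issued by an $o$-marked transition. By optional stopping and (2), such tokens contribute at most $\beta V\le V/4$.

Tokens that satisfy (ii) contribute at most $\beta^{-1}\mathbb E\sum_tY(s_t;s_{R_t})$. By (1),
$$\mathbb E\sum_tY(s_t;s_{t+1})\le\mathbb E_\nu\sum_s\pi(s)\psi_g(s)\bar g(s)\le4\ln N.$$
Since $\psi_g\le1$, the conditional expected increase of $Y(s_t;s_T)$ in the step after time $T$ is at most $\zeta(s_T)$, where $\zeta=\mathbb E_\nu[\bar g-g]$. The sum $\sum_s\pi(s)\zeta(s)$ telescopes to at most 1. By (4), these tokens contribute at most $\beta^{-1}(4\ln N+\ell+1)$.

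Altogether $V\le2+V/2+\beta^{-1}(4\ln N+\ell+1)$, so $V=O(\log^3N)$. ∎

### Preparation for Theorem 3.1

We write $x\lesssim y$ if $x\le K(\log n)^Ky$ for an absolute constant $K$.

To remove signs, take $2n$ *nodes* $(i,\epsilon)$, with $\epsilon=\pm1$, representing $\epsilon X_i$. Node $(i,\epsilon)$ has weight $\omega=w_i/2$, offset $\epsilon b_i$, and function $x\mapsto\epsilon\sigma_i(\epsilon x)$. Its coefficient on the node $(j,\epsilon\operatorname{sgn}a_{ij})$ is $|a_{ij}|$. Let $P$ be the resulting nonnegative matrix. Under a given context and intervention, the state $h$ satisfies
$$h(v)=\sigma_v\big((Ph)(v)+b(v)\big)$$
at each node $v$ not intervened on, and the squared distance between two states is $\sum_v\omega(v)(h(v)-h'(v))^2$.

Changing $\epsilon$ sends each node or edge to its *mirror*; the mirror of $e$ is written $e^-$. Thinnings correspond to mirror-symmetric nonnegative matrices that have no new edges and no larger row sums.

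Define the *load* of a node and the *flow* of an edge $e=s\to v$ by
$$\pi(s)=\omega(s)+\sum_v\pi(v)P(v,s),\qquad f(e)=\pi(v)P(v,s).$$
The load is the probability that the walk from effects to causes visits $s$. So $\pi\le1$ and $\sum_ef(e)\le2n$. Let $m\le n^2$ be the number of edges of $P$, and put $\delta=n^{-8}$ and $N=n^3$.

We use two standard facts about graphs.

- **F1.** The vertices of a graph with at most $m$ edges can be partitioned into connected *pieces* that together contain at least half of the edges, such that each piece $H$ and each function $\varphi$ on its vertices satisfy
$$\sum_x\deg_H(x)(\varphi(x)-\varphi_0)^2\le O(\log^2m)\sum_{xy\in H}(\varphi(x)-\varphi(y))^2,$$
where $\varphi_0$ is the degree-weighted mean. (Split repeatedly along cuts of conductance below $1/(4\log 2m)$, as in Kannan et al. (2004), and apply Cheeger's inequality.)
- **F2.** All but at most $2n'$ edges of a graph on $n'$ vertices can be partitioned into cycles of length $O(\log n')$ (Chu et al. 2018).

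**Lemma A.2:** *There is a constant $C_0$ such that the following holds. If every flow is at least $\delta$ and $m\ge C_0n\log n$, then there is a mirror-symmetric $P'$ with the same edges, row sums, and loads as $P$, whose flows $f'$ satisfy $f'\ge f/2$ and $\sum_e\ln(f'(e)/f(e))\le-m/512$. For all offsets and functions $\sigma_v$, the two models are at distance $d_{max}\lesssim\sqrt{n/m}$.*

**Proof:** Since $m\le n^2$, a large $C_0$ makes $n$ large. Nodes of load zero have no edges and no weight, and we ignore them.

*Step 1: the chain.* Edge $e$ has *class* $j(e)=j$ if $2^{-j}\le f(e)<2^{1-j}$. There are $O(\log n)$ classes. A *bundle* $B$ consists of the edges of one class that leave one node, and $f(B)$ is their total flow.

Form an acyclic chain whose states are the nodes, the bundles, and a terminal state $s^*$ for each node $s$.

- It starts at node $v$ with probability $\pi(v)(1-\sum_sP(v,s))$.
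- From node $s$, it moves to $s^*$ with probability $\omega(s)/\pi(s)$, and to a bundle $B$ leaving $s$ with probability $f(B)/\pi(s)$.
- From $B$, it follows $e\in B$ to its head with probability $f(e)/f(B)$.

The chain is mirror-symmetric and has fewer than $N$ states. It visits $s$ with probability $\pi(s)$, uses $e$ with probability $f(e)$, and stops at $s^*$ with probability $\omega(s)$. In sums over edges below, $e$ runs from $s$ to $v$ and belongs to the bundle $B$.

Take $r$ from Theorem 5.2, and call $e$ *good* if $r(B,v)\le4$. Flows in a bundle differ by a factor less than 2, so the mean of $r$ over a bundle is at most 2. Hence at least $m/2$ edges are good. Every admissible $g$ satisfies
$$\sum_{e\ \rm good}f(e)\frac{(g(v)-\bar g(B))^2}{\bar g(B)}\lesssim1.\tag{5}$$

*Step 2: the perturbation.* Form a bipartite graph in which each good edge $e$ joins its bundle to the vertex $(v,j(e))$. It has at most $n'=O(n\log n)$ vertices. Apply F1. Each piece lies in one class, and the pieces contain at least $m/4$ edges.

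Put $d_0=m/(16n')$. Set aside the edges that meet a vertex of degree less than $d_0$ in its piece; there are at most $m/16$ of them. From the remaining edges of the pieces, keep only one from each mirror pair, and apply F2. For large $C_0$, this gives edge-disjoint cycles of length $O(\log n)$ covering at least $m/16$ edges.

Independently for each cycle, choose at random one of the two ways to label its edges alternately by $\xi_e=\pm1$. Put $\xi_e=0$ on all other edges. Then $\xi$ sums to zero at each vertex of the bipartite graph. Define
$$f'(e)=f(e)+2^{-j(e)}(\xi_e+\xi_{e^-})/2,\qquad P'(v,s)=f'(e)/\pi(v).$$
The total flows into and out of each node are unchanged, so the row sums and loads are unchanged.

At least $m/8$ flows change. Each is multiplied by $1\pm t$, with a fair sign, for some $t\in(1/4,1/2]$. Thus $Z=\sum_e\ln(f'(e)/f(e))$ has $\mathbb EZ\le-m/256$ and $Z\ge-m$. By Markov's inequality, $Z\le-m/512$ with probability at least $1/511$.

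Let $A$ and $T$ be sets of vertices on the head side and the bundle side, respectively. Let $E(A,T)$ be the number of edges of the pieces between them, and let $\xi(A,T)$ be the sum of $\xi$ over these edges. This is a sum of independent symmetric terms, one for each cycle, whose squares add up to $O(\log n)E(A,T)$. There are at most $(n')^k$ pairs with $|A|+|T|=k$. By Hoeffding's inequality and a union bound, except with probability less than $1/512$,
$$|\xi(A,T)|\le O(\log n)\sqrt{E(A,T)(|A|+|T|)}\quad\text{for all }A,T.\tag{6}$$
Fix $\xi$ satisfying both (6) and $Z\le-m/512$.

*Step 3: a bilinear estimate.* For admissible $g$ and functions $k,z$ from nodes to $[-1,1]$, put
$$\Delta(g,k)=\sum_e(f'(e)-f(e))\,g(v)k(s),$$
$$D(g,k,z)=\frac1n+\sum_ef(e)\Big[\big(\sqrt{g(v)}-\sqrt{\bar g(B)}\big)^2+g(v)\big(k(s)-z(v)\big)^2\Big].$$
We claim that, for some $\eta$ with $n^{-1/2}\le\eta\lesssim\sqrt{n/m}$,
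$$|\Delta(g,k)|\le\eta\sqrt{D(g,k,z)}.\tag{7}$$
Mirroring $g$, $k$, and $z$ preserves admissibility and $D$. So it suffices to prove this bound for $\sum_e2^{-j(e)}\xi_eg(v)k(s)$.

Fix a piece $H$. At a head vertex, let $\gamma_v=g(v)$ and $\kappa_v=z(v)$. At a bundle leaving $s$, let $\gamma_B=\bar g(B)$ and $\kappa_B=k(s)$. Put
$$Q_H=\sum_{e\in H}\frac{(\gamma_v-\gamma_B)^2}{\gamma_B},\qquad D_H=\sum_{e\in H}\Big[(\sqrt{\gamma_v}-\sqrt{\gamma_B})^2+\gamma_v(\kappa_B-\kappa_v)^2\Big].$$
Let $\sqrt\lambda$ and $\kappa_0\sqrt\lambda$ be the degree-weighted means of $\sqrt\gamma$ and $\sqrt\gamma\,\kappa$, so that $|\kappa_0|\le1$. Put $x=\gamma-\lambda$, $y=\kappa-\kappa_0$, and $F=\gamma+\lambda$. Since $\xi$ sums to zero at each vertex,
$$\sum_{e\in H}\xi_e\,g(v)k(s)=\sum_{e\in H}\xi_e\,x_vy_B .$$

We need four estimates. In the first two, the sum is over all vertices of $H$.
$$\text{(a) }\sum\deg_H\cdot\frac{x^2}{F}\lesssim Q_H,\qquad\text{(b) }\sum\deg_H\cdot Fy^2\lesssim D_H,$$
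$$\text{(c) }\sum_{e\in H}\frac{x_v^2}{F_B}\lesssim Q_H,\qquad\text{(d) }\sum_{e\in H}F_vy_B^2\lesssim D_H.$$

For (a), note that $x^2/F\le2(\sqrt\gamma-\sqrt\lambda)^2$, and apply F1 to $\sqrt\gamma$.

For (b), apply F1 to $\sqrt\gamma$ and to $\sqrt\gamma\,\kappa$. The difference of the latter across an edge is at most $\sqrt{\gamma_v}\,|\kappa_v-\kappa_B|+|\sqrt{\gamma_v}-\sqrt{\gamma_B}|$. Then use the fact that both $\sqrt\gamma\,|y|$ and $\sqrt\lambda\,|y|$ are at most $|\sqrt\gamma\,\kappa-\kappa_0\sqrt\lambda|+|\sqrt\gamma-\sqrt\lambda|$.

Estimate (c) follows from (a) and $x_v^2\le2(\gamma_v-\gamma_B)^2+2x_B^2$.

Estimate (d) follows from (b), $|y|\le2$, and $F_v\le2F_B+2(\sqrt{\gamma_v}-\sqrt{\gamma_B})^2$.

Vertices of degree less than $d_0$ play no part in the sum, since $\xi$ vanishes on their edges. Terms with $|x_v|<1/N$ or $|y_B|<1/N$ contribute at most $4n/N$ in total, over all pieces and including the factors $2^{-j(e)}$.

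Divide the remaining head vertices of $H$ into $O(\log^2n)$ cells on which $|x|$ and $F$ vary by at most a factor 2. Do the same for the bundles, using $|y|$ and $F$. Consider cells $A$ and $T$, with maxima $x_A,F_A$ and $y_T,F_T$. A bilinear form on a product of boxes is maximized at their corners, so these cells contribute at most $4x_Ay_T\max_{A'\subseteq A,\,T'\subseteq T}|\xi(A',T')|$. By (6), the square of their contribution is
$$\lesssim\frac{|A|x_A^2}{F_A}\cdot E(A,T)F_Ay_T^2+\frac{E(A,T)x_A^2}{F_T}\cdot|T|F_Ty_T^2\ \lesssim\ \frac{Q_HD_H}{d_0}.$$
The last step uses (a)–(d) and the fact that all degrees in $A$ and $T$ are at least $d_0$.

Now sum over the pairs of cells, and then over the pieces with weights $2^{-j(e)}\le f(e)$. The Cauchy–Schwarz inequality and (5) give a total of $\lesssim\sqrt{D(g,k,z)/d_0}+4n/N$. Since $D\ge1/n$ and $m\le n^2$, this proves (7).

*Step 4: the error under an intervention.* Fix a context and an intervention, and let $h,h'$ be the states under $P,P'$. Each $\sigma_v$ is nondecreasing and 1-Lipschitz, so there are $\theta(v)\in[0,1]$, equal to zero at intervened nodes, such that
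$$h'-h=\theta\cdot(P'h'-Ph).$$

Fix a set $S$ of nodes, and let $\mu=\omega(S)$. Define $g_0$ on the chain, working backwards, by $g_0(s^*)=\mathbf 1_S(s)$, $g_0(B)=\bar g_0(B)$, and $g_0(s)=\theta(s)\bar g_0(s)$. Then
$$\pi(s)\bar g_0(s)=\omega(s)\mathbf 1_S(s)+\sum_v\pi(v)g_0(v)P(v,s).$$
Multiplying by any function $k(s)$ and summing gives
$$\sum_{v\in S}\omega(v)k(v)=\sum_v\pi(v)\big[\bar g_0(v)k(v)-g_0(v)(Pk)(v)\big].\tag{8}$$
With $k=h'-h$, this becomes
$$\sum_{v\in S}\omega(v)(h'-h)(v)=\Delta(g_0,h').\tag{9}$$

The function $g=(1-1/N)g_0+1/N$ is admissible. Adding a constant to the first argument of $\Delta$ does not change it, so $|\Delta(g_0,\cdot)|\le2|\Delta(g,\cdot)|$. Let $z=P'h'+b$ and $D=D(g,h',z)$. We must bound $D$.

Put $k=1-h'^2\ge0$, and let $v$ be a node that is not intervened on. Consider a random variable that equals $h'(s)$ with probability $P'(v,s)$, and otherwise takes a constant value chosen to make its mean $z(v)$. By normalization, this constant lies in $[-1,1]$. The second moment is therefore at most $1-(P'k)(v)$. Since $|h'(v)|\le|z(v)|$, bounding the variance gives
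$$\sum_sP'(v,s)(h'(s)-z(v))^2\le k(v)-(P'k)(v).$$
Multiply by $\pi(v)g_0(v)$, which vanishes at intervened nodes, and sum. Using $f\le2f'$, $g_0\le\bar g_0$, and (8), we get
$$\sum_ef(e)g_0(v)(h'(s)-z(v))^2\le2\mu+2|\Delta(g_0,k)|.$$

Now $D(g,k,1-z^2)\le4D$, so $|\Delta(g_0,k)|\le4\eta\sqrt D$ by (7). Lemma A.1 bounds the square-root terms of $D$ by $(\mu+1/N)\ln N$. Replacing $g_0$ by $g$ in the last display adds at most $8n/N$. Therefore
$$D\le O(\log n)(\mu+1/n)+8\eta\sqrt D,$$
and so $\sqrt D\lesssim\sqrt\mu+\eta$. By (7) and (9), there is an $\eta_1\lesssim\sqrt{n/m}$ such that, for every $S$,
$$\sum_{v\in S}\omega(v)(h'-h)(v)\le\eta_1\big(\sqrt{\omega(S)}+\eta_1\big).$$

Take $S=\{h'-h>t\}$ with $0<t\le2$. Considering separately the cases $\sqrt{\omega(S)}\le\eta_1$ and $\sqrt{\omega(S)}>\eta_1$ gives $\omega(S)\le4\eta_1^2/t^2$. The set $\{h-h'>t\}$ is the mirror of $S$ and has the same weight. Hence
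$$\sum_v\omega(v)(h'-h)(v)^2\le\int_0^24t\min\{1,4\eta_1^2/t^2\}\,dt\le\frac2n+16\eta_1^2\ln(2\sqrt n)\lesssim\frac nm .$$
∎

**Theorem 3.1:** *Every normalized model has a thinning with at most $Cn(\log n)^C/\alpha^2$ edges at distance at most $\alpha$, whose coefficients depend only on $(a_{ij})$, $w$, and $\alpha$.*

**Proof:** We may assume that $\alpha\ge n^{-1/2}$, since otherwise $M$ itself will do.

Suppose that $P'$ arises from $P$ by deleting a mirror pair of edges of flow less than $\delta$. Under any context and intervention,
$$|h'-h|\le P|h'-h|+|(P'-P)h'|$$
at every node. Multiplying by $\pi$ and summing gives $\sum_v\omega(v)|h'-h|(v)\le2\delta$, so the distance is at most $2\sqrt\delta$. A deletion cannot increase any flow. At most $n^2/2$ pairs are ever deleted, so all deletions together cost at most $n^{-2}\le\alpha/2$.

Let $m^*=Cn(\log n)^C/\alpha^2$. Repeat the following. Delete mirror pairs until every flow is at least $\delta$. If fewer than $m^*$ edges remain, stop; otherwise apply Lemma A.2.

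Just before each application of the lemma, the quantity
$$\Phi=\sum_e\big(1+\ln(f(e)/\delta)\big)$$
satisfies $m\le\Phi\le m(1+8\ln n)$. The application lowers $\Phi$ by at least $m/512$ and leaves all its terms positive. The subsequent deletions therefore cannot raise it. So $\Phi$ falls by a factor $1-\Omega(1/\log n)$ in each round, and the process stops.

The cost of a round is $\lesssim\sqrt{n/\Phi}$, and $\Phi\ge m^*$ in the last round. Summing the geometric series, the total cost of the rounds is $\lesssim\sqrt{n/m^*}$. This is at most $\alpha/2$ if $C$ is large enough. The construction used only $P$, $\omega$, and $\alpha$. ∎

**Proposition 4.1:** *If $n^{-1/2}\le\alpha\le1/10$, some linear model requires $\Omega(n/(\alpha^2\log n))$ edges in every linear $d_{max}$-$\alpha$ approximation.*

**Proof:** Let $p=\lfloor n/2\rfloor$ and $k=\lfloor1/(100\alpha^2)\rfloor$, so that $1\le k\le p$. Take $p$ causes and $p$ effects. Give each effect a fixed set of $k$ causes as parents, with coefficients $\pm1/k$, and let all offsets be zero.

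By the Gilbert–Varshamov bound, there are $2^{\Omega(nk)}$ sign patterns, any two of which differ in at least $pk/4$ places. If we set the causes to independent random signs, the expected squared distance between two of these models is at least $p/(nk)>25\alpha^2$. So they are pairwise more than $5\alpha$ apart.

Suppose that each has a linear approximation with at most $m$ edges. We may take its offsets to be zero, by averaging the guarantees for $\vec X\gets\vec x$ and $\vec X\gets-\vec x$. Two linear models with the same edges, whose coefficients differ by at most $n^{-3}$, are at distance at most $1/n\le\alpha$, by induction along the causal order.

Distinct patterns must therefore give distinct edge sets or distinct rounded coefficients. There are $n^{O(m)}$ possibilities, so $m=\Omega(nk/\log n)$. ∎

**Proposition 4.2:** *For infinitely many $n$, some linear model requires $\Omega(n\log n)$ edges in every $d_{max}$-$\frac19$ approximation on a subgraph.*

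**Proof:** Let $K$ be a multiple of 4. For each $I\subseteq\{1,\dots,K\}$, take $\lceil2^K/\binom K{|I|}\rceil$ variables labeled $I$, and put them in layer $|I|$. Each layer has between $2^K$ and $2^{K+1}$ variables, so $K=\Theta(\log n)$ and $n\le4K2^K$.

Variables labeled $\emptyset$ equal 0. A variable with any other label $I$ is the mean of all variables labeled $I\setminus\{q\}$, for $q\in I$. Give the corresponding edges the color $q$.

If the approximation has at most $nK/64$ edges, it retains at most $n/64$ edges of some color $q$. Let $S$ consist of the variables whose label omits $q$. Only edges of color $q$ lead out of $S$. Let $T\subseteq S$ consist of the variables with no retained outgoing edge of that color, so $|S\setminus T|\le n/64$. Let $A$ consist of the variables outside $S$ in layers $K/2$ through $3K/4$; then $|A|\ge n/16$.

Start at a uniformly random variable of $A$, and move to uniformly random parents until reaching $S$. From layer $j\ge K/2$, the layer of entry is uniform on $\{0,\dots,j-1\}$. By symmetry, the entry point is uniform among the variables of $S$ in that layer, of which there are at least $2^K/4$. So each entry point has probability at most $8/(K2^K)\le32/n$, and the walk enters in $T$ with probability at least $1/2$.

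Set $S\setminus T$ to 0, and set all of $T$ to 1 or all of $T$ to $-1$. The true mean over $A$ is at least $1/2$ in the first case and at most $-1/2$ in the second. The approximation gives the same values on $A$ in both cases. In one of them its error is therefore at least $\frac12\sqrt{|A|/n}\ge\frac18$. ∎
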